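# Farsighted Energy Discrepancies: Sharp Noise Thresholds for Subgaussian and Hanson–Wright Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy (ED) is a loss for unnormalised models that tends to the negative log-likelihood as the variance $t$ of its Gaussian perturbation grows. We determine how large $t$ must be in the worst case over two broad classes of models. For every 1-subgaussian model on $\mathbb R^d$ and every $t$ above an absolute constant, the excess ED loss is at least $\exp(-C(1/t+d/t^2))$ times the Kullback–Leibler divergence from the data to the model. If the model also satisfies the Hanson–Wright inequality with constant 1, then $d/t^2$ improves to $d/t^3$. Both bounds are optimal up to the value of $C$. The critical noise variances for the two classes are therefore $\sqrt d$ and $d^{1/3}$, and no other model-independent additive noise lowers them. At the same variances, the smoothed model satisfies a logarithmic Sobolev inequality with constant $O(t)$. We assume neither convexity nor a bound on the number of modes. As a consequence, minimum-ED estimation with the exact contrastive potential is nearly as efficient as maximum likelihood in these classes once $t$ is well above the threshold.

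## 1 Introduction

An energy-based model specifies a density $\mu\propto\exp(-U)$ only up to its normalising constant. Losses that avoid this constant tend to be *nearsighted*: they barely react when mass moves between separated regions. For score matching, the loss of statistical efficiency is governed by the isoperimetric constants of the model (Koehler et al., 2023), which can be arbitrarily bad.

Schröder et al. (2023) proposed energy discrepancy as a remedy. It contrasts the energy of a data point with a smoothed energy at a copy perturbed by Gaussian noise of variance $t$. They proved that, up to a constant, ED is within $\mathbb W_2^2(p_{\rm data},\mu)/2t$ of the negative log-likelihood. They left the statistical theory open, and asked how Laplace or anisotropic noise would behave.

The Wasserstein bound does not tell us when nearsightedness has disappeared. For data with coordinates of order one, $\mathbb W_2^2$ can be of order $d$. The bound is also additive. Moving mass $\varepsilon$ between two disjoint modes changes the likelihood loss by order $\varepsilon^2$, but costs order $\varepsilon$ in $\mathbb W_2^2$. Near the optimum, the error bound thus exceeds the signal at every fixed $t$.

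Estimation requires a *multiplicative* comparison of ED with the likelihood. The general comparisons we know of either assume isoperimetry of the model, which rules out separated modes, or need $t$ of the order of its squared radius. The latter again means $t\gtrsim d$.

We show that much less noise suffices, using only tail bounds for linear or quadratic statistics. We make three contributions:

1. For subgaussian models and for Hanson–Wright models, we determine the worst-case ratio of excess ED to excess negative log-likelihood, up to constants in the exponent, at every noise level above a constant. For unit parameters the thresholds are $t\asymp\sqrt d$ and $t\asymp d^{1/3}$. We also obtain logarithmic Sobolev inequalities for the smoothed models.
2. We prove that no additive noise chosen independently of the model improves the order of either threshold.
3. We derive asymptotic and finite-sample guarantees for minimum-ED estimation with the exact contrastive potential.

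## 2 Energy Discrepancy and Maximum Likelihood

Write $\gamma=\mathcal N(0,I)$, $Z\sim\gamma$ and $\mu_t=\mu*\mathcal N(0,tI)$. With $\gamma_t$ the density of $\mathcal N(0,tI)$, the contrastive potential and the energy discrepancy are
$$U_t(y)=-\log\int\gamma_t(y-x)e^{-U(x)}dx,\qquad \mathrm{ED}_t(p,U)=\mathbb E_p\,U-\mathbb E_{p_t}U_t .$$
For $\mu\propto e^{-U}$, and whenever the terms are finite, the excess loss is a KL contraction (Lyu, 2011; Schröder et al., 2023):
$$\mathrm{ED}_t(p,U)-\mathrm{ED}_t(p,-\log p)=\mathrm{KL}(p\|\mu)-\mathrm{KL}(p_t\|\mu_t).$$
The right-hand side also makes sense when $\mu$ has no density, so we allow $\mu$ to be any probability measure.

**Definition 1 (Efficiency).** Let $X\sim\mu$ and $Y=X+\sqrt t\,Z$. The global and local efficiencies of ED at $\mu$ are
$$e_t(\mu)=\inf_{p}\frac{\mathrm{KL}(p\|\mu)-\mathrm{KL}(p_t\|\mu_t)}{\mathrm{KL}(p\|\mu)},\qquad 
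e^{\rm loc}_t(\mu)=\inf_h\frac{\mathbb E\operatorname{Var}(h(X)\mid Y)}{\operatorname{Var}h(X)}.$$
The infima run over all arguments with a finite, nonzero denominator.

Linearising around $p=\mu$ gives $e_t\le e_t^{\rm loc}\le1$. If $e_t(\mu)$ is close to one, ED sees almost all of every discrepancy that the likelihood sees. If $e_t^{\rm loc}(\mu)$ is close to zero, ED is almost blind to some parameter.

We write $C_{\rm LS}(\nu)$ for the least constant such that $\mathrm{KL}(p\|\nu)\le\frac12C_{\rm LS}(\nu)\,\mathrm I(p\|\nu)$ for all $p$, where $\mathrm I$ is the relative Fisher information. For matrices and tensors, $\|\cdot\|_{\rm HS}$ is the Euclidean norm of the entries.

## 3 Sharp Noise Thresholds

### 3.1 How much noise is enough

**Definition 2 (Model classes).** Let $X\sim\mu$, translated to have mean zero.

* The model $\mu$ is *$\Sigma$-subgaussian* if $\mathbb E e^{\theta\cdot X}\le e^{\theta^\top\Sigma\theta/2}$ for all $\theta$. We say *$K$-subgaussian* when $\Sigma=K^2I$.
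* The model is *$K$-Hanson–Wright* if it is $K$-subgaussian and, for all symmetric $A$ with $\|A\|_{\rm op}\le K^{-2}$,
$$\mathbb E\exp\big(X^\top AX-\mathbb E X^\top AX\big)\le\exp\big(K^4\|A\|_{\rm HS}^2\big).$$

The second class contains vectors with independent subgaussian coordinates (Rudelson and Vershynin, 2013) and vectors with the convex concentration property (Adamczak, 2015). The first class is closed under arbitrary mixtures with a common mean, and the second under arbitrary mixtures with a common mean and covariance. With $K=1$, both contain models whose modes are at distance of order $\sqrt d$ from each other.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$, and suppose that one of these conditions holds:*

1. *$\mu$ is $\Sigma$-subgaussian, $t\ge C\|\Sigma\|_{\rm op}$, and $\delta=\|\Sigma\|_{\rm op}/t+\|\Sigma\|_{\rm HS}^2/t^2$.*
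2. *$\mu$ is $K$-Hanson–Wright, $t\ge CK^2$, and $\delta=K^2/t+dK^6/t^3$.*

*Then*
$$e_t(\mu)\ge e^{-C\delta}\qquad\text{and}\qquad C_{\rm LS}(\mu_t)\le Ct\,e^{C\delta}.$$

For a 1-subgaussian model and $t\gg\sqrt d$, the excess ED is therefore $(1-o(1))\,\mathrm{KL}(p_{\rm data}\|\mu)$, uniformly over all data distributions at finite divergence. For a 1-Hanson–Wright model, $t\gg d^{1/3}$ suffices.

The proof also gives a criterion in which the dimension does not appear. It shows that the noise only needs to dominate *inner products* between samples, which can be far smaller than their squared distances.

**Theorem 2.** *Let $X,X'$ be independent with law $\mu$, and suppose $\mathbb E\exp(X\cdot X'/\tau)\le e$. There is an absolute constant $C$ such that, for $t\ge C\tau$,*
$$e_t(\mu)\ge1-C\tau/t\qquad\text{and}\qquad C_{\rm LS}(\mu_t)\le t+C\tau .$$

**Idea of the proof.** We show that every conditioning of $\mu$, once smoothed, is close to one fixed Gaussian. The error grows only linearly in the entropy cost of the conditioning. For subgaussian models this follows from a second-moment computation (Appendix A.1).

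For Hanson–Wright models that computation gives only $d/t^2$. To reach $d/t^3$, we study a distribution that maximises a penalised version of the error. Optimality forces its smoothed version to satisfy a Poincaré inequality, although $\mu$ need not satisfy one. Stein's method then applies to the maximiser and gives a recursion across noise levels (Appendix A.2). Appendix A.3 turns these additive estimates into multiplicative ones.

### 3.2 Choices for the perturbation

Let $\mathcal C_1$ and $\mathcal C_2$ be the 1-subgaussian and the 1-Hanson–Wright models on $\mathbb R^d$. For a noise vector $V$ independent of $X$, define $e_V^{\rm loc}$ as in Definition 1 with $Y=X+V$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for $k\in\{1,2\}$, $d\ge2$ and $t\ge1$.*

1. *Some $\mu\in\mathcal C_k$ has $e^{\rm loc}_t(\mu)\le\exp\big(-c(1/t+d/t^{k+1})\big)$.*
2. *For every noise vector $V$ with $\mathbb E|V|^2\le td$, some $\mu\in\mathcal C_k$ has $e_V^{\rm loc}(\mu)\le C(t^{k+1}/d)^{1/(k+2)}$.*

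The proof is in Appendix A.4. Together, Theorems 1 and 3 give, for all $t$ above an absolute constant,
$$-\log\inf_{\mu\in\mathcal C_k}e_t(\mu)\;\asymp\;-\log\inf_{\mu\in\mathcal C_k}e^{\rm loc}_t(\mu)\;\asymp\;\frac1t+\frac d{t^{k+1}}.$$

Part 2 answers the question about other types of noise in the worst case over these classes. Laplace noise, anisotropic Gaussian noise and every other fixed additive noise need average variance of order $d^{1/(k+1)}$ per coordinate. Isotropic Gaussian noise attains this order.

## 4 Training Energy-Based Models above the Threshold

Given independent data $x^1,\dots,x^N$, draw $y^i=x^i+\sqrt t\,Z^i$ and minimise
$$\mathcal L(U)=\frac1N\sum_{i=1}^N\big[U(x^i)-U_t(y^i)\big].\tag{1}$$
This is the training loss of Schröder et al. in the limit of infinitely many contrastive samples. Write $\mathrm{Hel}^2(p,\mu)=1-\int\sqrt{p\mu}$.

**Corollary 1.**

1. *Let the data have law $\mu$, with $\mu,t,\delta$ as in Theorem 1. Fit the family $\mu_\theta\propto e^{\theta\cdot T}\mu$, where $T$ has exponential moments near the origin and nonsingular covariance. Then the minimiser of (1) is asymptotically normal, with covariance at most $e^{C\delta}$ times the Cramér–Rao bound.*
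2. *Let $\mathcal M$ be a finite class of positive, centred, $\Sigma$-subgaussian densities that contains $p_{\rm data}$. If $t\ge C\|\Sigma\|_{\rm HS}$, then with probability at least $1-\alpha$ the minimiser $\hat\mu$ of (1) over $\mathcal M$ satisfies*
$$\mathrm{Hel}^2(p_{\rm data},\hat\mu)\le\frac{4\log(|\mathcal M|/\alpha)}{N}.$$

The second bound is the classical guarantee for maximum likelihood, up to the factor 4. The proof is in Appendix B.

## 5 Related Work

**Efficiency of normalisation-free losses.** Koehler et al. (2023) relate the efficiency of score matching to Poincaré and log-Sobolev constants. Qin and Risteski (2024) prove polynomial efficiency of annealed score matching for Gaussian mixtures with a shared covariance. The loss (1) is the recovery likelihood of Gao et al. (2021) at a single noise level. Our bounds do not require a decomposition of the model into well-behaved components.

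**Strong data processing.** The quantity $1-e_t(\mu)$ is the strong data processing constant of the Gaussian channel at input $\mu$. Y. Chen et al. (2022) and Klartag and Ordentlich (2024) bound it through $C_{\rm LS}(\mu)$, which can be infinite in both of our classes.

**Functional inequalities for Gaussian convolutions.** For measures supported in a ball of radius $R$, Bardet et al. (2018) gave dimension-free log-Sobolev bounds at large noise. H.-B. Chen et al. (2021) proved a bound of order $(R^2+t)e^{4R^2/t}$ for all $t$, with a version for exponentially integrable $|X-X'|^2$. For isotropic measures these bounds are $O(t)$ only when $t\gtrsim d$. Wang and Wang (2016) and Block et al. (2022) study when the constant is finite for subgaussian measures. For measures that are both subgaussian and log-concave, a dimension-free inequality without smoothing was recently announced (OpenAI, 2026). Theorem 1 says how much smoothing suffices when log-concavity is dropped.

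**Merging of modes.** Chen and Niles-Weed (2020) show that matching moments accelerates the merging of two smoothed distributions in fixed dimension. Achilli et al. (2026) find the scale corresponding to $t\asymp\sqrt d$ for classes that differ in covariance. Our examples in Theorem 3 use the same mechanism. Theorem 1 shows that nothing worse can occur in either class.

**Techniques.** The overlap identity in Appendix A.1 is the method of Ingster and Suslina (2003). Lemma 2 adapts the higher-order Stein argument of Fathi (2021). Passing to a well-behaved measure at a small entropy cost is related in spirit to the decompositions of Eldan (2018). Deducing isoperimetry from concentration follows Milman (2010) and Bardet et al. (2018), although we use no curvature bound.

## 6 Discussion and Outlook

For subgaussian models of unit scale, energy discrepancy becomes comparable to the likelihood at noise variance $\sqrt d$. Concentration of quadratic forms lowers this to $d^{1/3}$. Below these levels, the worst-case efficiency decays exponentially at the rates of Section 3.2.

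**Limitations:** Our results concern the exact contrastive potential. They do not bound the number of contrastive samples needed to estimate it, which can be very large in high dimension. The thresholds are worst-case over each class, and a particular model may need much less noise. Modes with distant means enter through $\|\Sigma\|_{\rm op}$ or $K$. We have not optimised the constants.

**Outlook:** It is open which natural assumptions on statistics of degree three and higher lower the threshold further. Cubic polynomials lack exponential moments even under a Gaussian, so our argument does not extend directly. Noise adapted to the model is also outside the scope of Theorem 3.

---

# Appendix

## A Proofs and Derivations

The notation $\lesssim$ hides absolute constants. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\varphi\circ\Phi^{-1}$. We use the following known facts.

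**(F1)** We have $\mathrm{KL}(\nu_s\|\nu'_s)\le\mathbb W_2^2(\nu,\nu')/2s$ (see Schröder et al., 2023). Also $\mathbb W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathrm I(\nu\|\gamma)$ (Bakry et al., 2014).

**(F2)** If neither the Borel set $E$ nor its complement is Lebesgue-null, then $y\mapsto\Phi^{-1}(\mathbb P(y+\sqrt TZ\in E))$ is $T^{-1/2}$-Lipschitz (Bakry and Ledoux, 1996).

**(F3)** Suppose $\nu$ has a smooth positive density and its Minkowski boundary measure satisfies $\nu^+(E)\ge\kappa\,\mathcal I(\nu(E))$ for all Borel $E$. Then $C_{\rm LS}(\nu)\lesssim\kappa^{-2}$ (Ledoux, 1999; Barthe and Maurey, 2000).

**(F4)** If $C_{\rm LS}(\nu)\le c$, then $C_{\rm LS}(\nu_s)\le c+s$ and $\mathrm{KL}(p_s\|\nu_s)\le\frac c{c+s}\mathrm{KL}(p\|\nu)$ (Y. Chen et al., 2022). Moreover, for bounded $f$, the conditional expectations $f_s=d(f\nu)_s/d\nu_s$ satisfy
$$\|f_{3c}\|_{L^2(\nu_{3c})}\le\|f\|_{L^{5/4}(\nu)}.$$
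The last inequality is the argument of Gross (1975). It suffices to treat $f>0$. For fixed $\alpha$,
$$\frac d{ds}\int f_s^\alpha\, d\nu_s=-\frac{\alpha(\alpha-1)}2\int f_s^{\alpha-2}|\nabla f_s|^2d\nu_s.$$
The log-Sobolev inequality then makes $\|f_s\|_{L^{\alpha(s)}(\nu_s)}$ nonincreasing when $\alpha'=(\alpha-1)/(c+s)$. Take $\alpha(s)=1+(1+s/c)/4$.

For a Borel set $A$ with $\mu(A)>0$, let $\mu^A=\mu(\cdot\mid A)$ and $L_A=\log(1/\mu(A))$. The proofs pass through the following property.

**Definition 3.** The measure $\mu$ satisfies $\mathrm S(t,\delta)$ with constant $C_1$ if there is a Gaussian measure $\nu$ such that, for all such $A$,
$$\mathbb W_2^2\big((\mu^A)_t,\nu\big)\le C_1t\,\big(\delta+\min\{\delta,1\}L_A\big).$$

### A.1 Subgaussian Models

**Lemma 1.** *A $\Sigma$-subgaussian measure satisfies $\mathrm S(t,\delta)$ with an absolute constant, for $t\ge4\|\Sigma\|_{\rm op}$ and $\delta=\|\Sigma\|_{\rm op}/t+\|\Sigma\|_{\rm HS}^2/t^2$. A measure as in Theorem 2 satisfies $\mathrm S(2\tau,1)$ with an absolute constant.*

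*Proof.* Put $r=1/t$ and $\psi(s)=\mathbb E_{\mu^A\otimes\mu^A}\,e^{sX\cdot X'}$. Gaussian integration gives $1+\chi^2((\mu^A)_t\|\gamma_t)=\psi(r)$. Since $\mathrm{KL}\le\log(1+\chi^2)$, (F1) yields
$$\mathbb W_2^2((\mu^A)_t,\gamma_t)\le2t\log\psi(r).$$
By Jensen's inequality, for $0<r\le s$,
$$\log\psi(r)\le\frac rs\log\psi(s)\le\frac rs\Big(2L_A+\log\mathbb E_{\mu\otimes\mu}e^{sX\cdot X'}\Big).\tag{2}$$
Taking $s=2r=1/\tau$ proves the second claim.

For the first claim, centre $\mu$. We apply the subgaussian bound to $X'$, linearise the resulting square with a Gaussian vector, and apply the bound to $X$. For $s\|\Sigma\|_{\rm op}\le\frac12$ this gives
$$\mathbb E e^{sX\cdot X'}\le\mathbb E e^{s^2X^\top\Sigma X/2}\le\det(I-s^2\Sigma^2)^{-1/2}\le e^{s^2\|\Sigma\|_{\rm HS}^2}.$$
Then (2) with $s=2r$ shows $\log\psi(r)\le L_A+2\delta$. This settles the case $\delta\ge1$.

Suppose $\delta<1$. Set
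$$\ell=1+L_A,\qquad s=\min\Big\{\frac{\sqrt\ell}{\|\Sigma\|_{\rm HS}},\frac1{2\|\Sigma\|_{\rm op}}\Big\}\ge r,\qquad x=\frac{3\ell r}s\le6\max\{\sqrt{\delta\ell},\delta\ell\}.$$
By (2), $\log\psi(r)\le x$. If $x\ge1$, then $x\lesssim\delta\ell$ and we are done.

If $x<1$, then (2) with $r/x$ in place of $r$ gives $\psi(r/x)\le e$. The Taylor coefficients of $\psi$ are $\|\mathbb E_{\mu^A}X^{\otimes j}\|_{\rm HS}^2/j!\ge0$. Hence
$$\psi(r)-1\le r\,|\mathbb E_{\mu^A}X|^2+ex^2\lesssim\delta\ell,$$
where we used the subgaussian bound $|\mathbb E_{\mu^A}X|^2\le2\|\Sigma\|_{\rm op}L_A$. ∎

### A.2 Hanson–Wright Models

For $Y\sim\nu$, let $\mathsf O_a\nu$ be the law of $\sqrt a\,Y+\sqrt{1-a}\,Z$.

**Lemma 2.** *Let $\nu$ be a compactly supported measure convolved with a nondegenerate Gaussian. Suppose it has Poincaré constant at most 2, mean $m$, covariance $\Gamma$ and third central moment tensor $\kappa$. There is an absolute constant $C_0$ such that, for $a\le1/16$,*
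$$\mathrm{KL}(\mathsf O_a\nu\|\gamma)\le\frac a2|m|^2+C_0\Big(a^2\|\Gamma-I\|_{\rm HS}^2+a^3\|\kappa\|_{\rm HS}^2+a^4\,\mathrm{KL}(\nu\|\gamma)\Big).$$

*Proof.* Centring a measure lowers its divergence from $\gamma$ by half its squared mean. We may therefore assume $m=0$.

Let $\nu'=\mathsf O_{1/4}\nu$ and $Y\sim\nu'$. This measure has Poincaré constant at most 2, covariance $\Gamma'=I+(\Gamma-I)/4$ and third moment $\kappa'=\kappa/8$. De Bruijn's identity and the monotonicity of Fisher information along the Ornstein–Uhlenbeck flow give $\mathrm I(\nu'\|\gamma)\lesssim\mathrm{KL}(\nu\|\gamma)$.

For a smooth vector field $F$ whose derivatives grow at most polynomially, define
$$\mathcal S(F)=\mathbb E\big[Y\cdot F(Y)-\operatorname{div}F(Y)\big].$$
Integration by parts shows $|\mathcal S(F)|\le\mathrm I(\nu'\|\gamma)^{1/2}\|F\|_{L^2(\nu')}$. Put $c_j=\mathbb E\nabla^jF(Y)$ and
$$F_2(y)=c_0+c_1y+\tfrac12c_2[y\otimes y-\Gamma'].$$
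The field $F-F_2$ and its first two derivatives have mean zero. Three applications of the Poincaré inequality give $\|F-F_2\|_{L^2(\nu')}\lesssim\|\nabla^3F\|_{L^2(\nu')}$. Also $\mathcal S(F_2)=\langle c_1,\Gamma'-I\rangle+\frac12\langle c_2,\kappa'\rangle$. With norms in $L^2(\nu')$, it follows that
$$|\mathcal S(F)|\lesssim\|\Gamma-I\|_{\rm HS}\|\nabla F\|+\|\kappa\|_{\rm HS}\|\nabla^2F\|+\mathrm{KL}(\nu\|\gamma)^{1/2}\|\nabla^3F\|.\tag{3}$$

Let $\rho=2\sqrt a\le\frac12$, so that $\tilde Y=\rho Y+\sqrt{1-\rho^2}\,Z$ has law $\mathsf O_a\nu$. Take
$$H=\nabla\log\frac{d\,\mathsf O_a\nu}{d\gamma},\qquad F(y)=\mathbb E\,H\big(\rho y+\sqrt{1-\rho^2}\,Z\big).$$
Gaussian integration by parts gives
$$J:=\mathrm I(\mathsf O_a\nu\|\gamma)=\mathbb E\big[\tilde Y\cdot H(\tilde Y)-\operatorname{div}H(\tilde Y)\big]=\rho\,\mathcal S(F).$$
Bessel's inequality for the Hermite polynomials in $Z$ gives $\|\nabla^jF\|^2\le j!\,(\rho^2/(1-\rho^2))^jJ$. Substituting in (3),
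$$\sqrt J\lesssim\rho^2\|\Gamma-I\|_{\rm HS}+\rho^3\|\kappa\|_{\rm HS}+\rho^4\,\mathrm{KL}(\nu\|\gamma)^{1/2}.$$
The claim follows from $\mathrm{KL}(\mathsf O_a\nu\|\gamma)\le J/2$. ∎

Now let $\mu$ be centred and 1-Hanson–Wright, with covariance $S\preceq I$. For $r\le\frac12$ and $X\sim p$, let $p^{(r)}$ be the law of $\sqrt r\,X+(I-rS)^{1/2}Z$. This choice makes $\mathsf O_ap^{(r)}=p^{(ar)}$. Write
$$H_r(p)=\mathrm{KL}(p^{(r)}\|\gamma),\qquad D(p)=\mathrm{KL}(p\|\mu).$$

**Proposition 1.** *For all $r\le\frac12$ and all compactly supported $p$, we have $H_r(p)\le8rD(p)+Cr^3d$, with $C$ absolute.*

*Proof.* Let $m_p$ and $\Gamma_p$ be the mean and covariance of $p$. The Donsker–Varadhan inequality and Definition 2 give
$$|m_p|^2\le2D(p),\qquad\langle A,\mathbb E_pXX^\top-S\rangle\le D(p)+\|A\|_{\rm HS}^2\quad\text{for }\|A\|_{\rm op}\le1.\tag{4}$$
Fix a closed ball of positive $\mu$-measure, and let $\mathcal P$ be the set of probability measures on it. No constant below depends on the ball. Define
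$$G(r)=\max\Big\{0,\ \sup_{p\in\mathcal P}\big[H_r(p)-8rD(p)\big]\Big\}.$$
Convexity of KL gives $H_r(p)\le\frac r2\mathbb E_p|X|^2+\frac12r^2d$. With $A=I$ in (4), this yields the crude bound $G(r)\le2rd$. We must improve it to $G(r)\lesssim r^3d$.

*Step 1: a penalised maximiser.* Fix absolute constants
$$a=\frac1{16(C_0+1)},\qquad b=\frac{16}{a^3},\qquad r_0=\min\Big\{\frac{a^3}{16},\frac1{20\,C_0\,ab}\Big\},$$
and let $r\le r_0$. With the maximum taken over symmetric matrices, define
$$R(p)=|m_p|^2+\max_{\|A\|_{\rm op}\le1}\big\{\langle A,\Gamma_p-S\rangle-b\|A\|_{\rm HS}^2\big\}.$$
For fixed $A$, the expression is an affine function of $p$ plus $m_p^\top(I-A)m_p$. Hence $R$ is convex. By (4), $0\le R\le5D$. Consider
$$\mathcal F(p)=H_{ar}(p)+a^4H_r(p)+ar\,R(p)-8ar\,D(p).$$
The first three terms are nonnegative, convex and weakly continuous on the compact set $\mathcal P$, and $D$ is lower semicontinuous. So $\mathcal F$ has a maximiser $p$, with $D(p)<\infty$ and
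$$G(ar)\le\max\{0,\mathcal F(p)\}.$$

*Step 2: the smoothed maximiser satisfies a Poincaré inequality.* Let $X\sim p$ and $Y=\sqrt r\,X+(I-rS)^{1/2}Z$. For bounded $g$ with $\mathbb E_pg=0$, set $p_\varepsilon=(1+\varepsilon g)p$. Maximality gives
$$\mathcal F(p_\varepsilon)+\mathcal F(p_{-\varepsilon})-2\mathcal F(p)\le0.\tag{5}$$
The second difference of $D$ is $\varepsilon^2\mathbb Eg^2+o(\varepsilon^2)$, and that of $H_r$ is $\varepsilon^2\mathbb E\big[\mathbb E[g\mid Y]^2\big]+o(\varepsilon^2)$. Those of $H_{ar}$ and $R$ are nonnegative. Therefore
$$\mathbb E\big[\mathbb E[g\mid Y]^2\big]\le\frac{8r}{a^3}\,\mathbb Eg^2.$$
Thus the squared maximal correlation of $X$ and $Y$ is at most $8r/a^3\le\frac12$. Maximal correlation is symmetric, so for smooth $f$,
$$\operatorname{Var}f(Y)=\mathbb E\operatorname{Var}(f(Y)\mid X)+\operatorname{Var}\mathbb E[f(Y)\mid X]\le\mathbb E|\nabla f(Y)|^2+\tfrac12\operatorname{Var}f(Y).$$
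Hence $p^{(r)}$ has Poincaré constant at most 2.

For a unit vector $\theta$, put $\sigma^2=\theta^\top\Gamma_p\theta$. The squared correlation of $\theta\cdot X$ and $\theta\cdot Y$ is at least $r\sigma^2/(1+r\sigma^2)$. Comparing with $8r/a^3$ gives $\Gamma_p\preceq bI$.

*Step 3: moments of the maximiser.* Since $\|\Gamma_p-S\|_{\rm op}\le b$, the constraint in the definition of $R$ is inactive at $p_\varepsilon$ for small $|\varepsilon|$. Thus
$$R(p_\varepsilon)=|m_{p_\varepsilon}|^2+\frac1{4b}\|\Gamma_{p_\varepsilon}-S\|_{\rm HS}^2.$$
Taking $\varepsilon=0$ and using $R\le5D$,
$$\|\Gamma_p-S\|_{\rm HS}^2\le20b\,D(p).\tag{6}$$
Let $\bar X=X-m_p$, $v=\mathbb E[g\bar X]$ and $M=\mathbb E[g\bar X\bar X^\top]$. Then $m_{p_\varepsilon}=m_p+\varepsilon v$ and $\Gamma_{p_\varepsilon}=\Gamma_p+\varepsilon M-\varepsilon^2vv^\top$. The coefficient of $\varepsilon^2$ in $R(p_\varepsilon)$ is
$$|v|^2+\frac{\|M\|_{\rm HS}^2-2v^\top(\Gamma_p-S)v}{4b}\ge\frac{\|M\|_{\rm HS}^2}{4b}.$$
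We use (5) again, this time discarding the two $H$ terms, and obtain $\|M\|_{\rm HS}^2\le16b\,\mathbb Eg^2$. Take $g=\bar X_i$ and sum over $i$:
$$\|\mathbb E\bar X^{\otimes3}\|_{\rm HS}^2\le16b\operatorname{tr}\Gamma_p\le16b^2d.\tag{7}$$

*Step 4: the recursion.* The measure $p^{(r)}$ has mean $\sqrt r\,m_p$, covariance $I+r(\Gamma_p-S)$ and third central moment $r^{3/2}\mathbb E\bar X^{\otimes3}$. Apply Lemma 2, using (4), (6), (7) and $r\le r_0$:
$$H_{ar}(p)\le2ar\,D(p)+16C_0b^2a^3r^3d+C_0a^4H_r(p).$$
By the definitions of $G$ and $a$,
$$(C_0+1)a^4H_r(p)\le\frac{a^3}{16}G(r)+ar\,D(p).$$
Together with $R\le5D$, the terms in $D(p)$ add up to at most $(2+1+5)\,ar\,D(p)$. They are cancelled by the last term of $\mathcal F$. Hence
$$\frac{G(ar)}{(ar)^3d}\le\frac1{16}\cdot\frac{G(r)}{r^3d}+16C_0b^2\qquad\text{for }r\le r_0.$$
The crude bound controls $G(r)/(r^3d)$ on $[ar_0,\frac12]$. Iterating the recursion bounds it by an absolute constant on $(0,\frac12]$. ∎

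**Corollary 2.** *A $K$-Hanson–Wright measure satisfies $\mathrm S(t,\delta)$ with an absolute constant, for $t\ge2K^2$ and $\delta=K^2/t+dK^6/t^3$.*

*Proof.* Centre, rescale so that $K=1$, and put $r=1/t$. Apply Proposition 1 to $\mu^A$ conditioned on growing balls. Lower semicontinuity and (F1) give $\mathbb W_2^2((\mu^A)^{(r)},\gamma)\lesssim rL_A+r^3d$. Convolving both measures with $\mathcal N(0,rS)$ does not increase this distance. After rescaling by $\sqrt t$, they become $(\mu^A)_t$ and $\mathcal N(0,tI+S)$. Finally, $r\le\min\{\delta,1\}$. ∎

### A.3 Proofs of Theorems 1 and 2

**Proposition 2.** *Suppose $\mu$ satisfies $\mathrm S(t,\delta)$ with constant $C_1$. There is a constant $C$, depending only on $C_1$, such that*
$$C_{\rm LS}(\mu_{Ct})\le C^2t\,e^{C\delta}\qquad\text{and}\qquad e_{Ct}(\mu)\ge e^{-C\delta}.$$

*Proof.* Rescale so that $t=1$. Implicit constants in this proof may depend on $C_1$.

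*Step 1: concentration.* Let $v$ be 1-Lipschitz and $c_v=\int v\,d\nu$. Apply Definition 3 to $A=\{x:\mathbb Ev(x+Z)>c_v+s\}$. Since $\mathbb W_1\le\mathbb W_2$, we get $\mu(A)\le e^{\delta-s^2/C_1}$. The same holds for the lower tail. Combining this with Gaussian concentration in $Z$ gives
$$\mu_1(|v-c_v|>s)\le4e^{\delta-s^2/C_2},\qquad C_2=\max\{4C_1,8\}.$$

*Step 2: isoperimetry.* Put $T=8C_2$ and $t_1=1+T$. Let $E$ be a Borel set with $m=\mu_{t_1}(E)\in(0,1)$, and let $v$ be the function in (F2). Take expectations under $\mu_1$. Then $m=\mathbb E\Phi(v)$, and the Gaussian isoperimetric inequality gives
$$\mu_{t_1}^+(E)\ge T^{-1/2}\,\mathbb E\varphi(v).$$
We claim that
$$\mathbb E\varphi(v)\gtrsim e^{-13\delta}\,\mathcal I(m).\tag{8}$$
Both sides are unchanged when $v$ is replaced by $-v$, so assume $c_v=-z\le0$. By Step 1,
$$\mathbb P(|v+z|>s)\le4e^{\delta-8s^2}.$$
In particular, $|v+z|\le s_0:=\sqrt{1+\delta}$ with probability at least $\frac12$.

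If $z\le4s_0$, then $\mathbb E\varphi(v)\ge\frac12\varphi(5s_0)$, which proves (8).

If $z>4s_0$, then
$$m\ge\tfrac12\Phi(-5z/4)\ge\tfrac12e^{-z^2},\qquad\mathbb P(v>-z/2)\le4e^{\delta-2z^2}\le m/2.$$
Using $\varphi(u)\ge|u|\Phi(u)$ for $u<0$, we obtain
$$\mathbb E\varphi(v)\ge\frac z2\,\mathbb E\big[\Phi(v)\mathbf 1_{v\le-z/2}\big]\ge\frac{zm}4.$$
Since $\mathcal I(m)\le m\sqrt{2\log(1/m)}\le2zm$, this proves (8) as well.

By (F3), $C_{\rm LS}(\mu_{t_1})\le c_*:=C_3e^{26\delta}$ for some $C_3$ depending only on $C_1$. Then (F4) and data processing give
$$e_{t_1+1}(\mu)\ge\frac1{1+c_*}.\tag{9}$$
This suffices when $\delta$ is bounded below. It remains to show that, for $\delta\le1$ and $t_2=t_1+3c_*\lesssim1$,
$$\mathrm{KL}(p_{t_2}\|\mu_{t_2})\lesssim\delta\,\mathrm{KL}(p\|\mu)\qquad\text{for all }p.\tag{10}$$

*Step 3: an operator bound.* Write $Q_sg=d(g\mu)_s/d\mu_s$. Let $\mu(A)=\varepsilon>0$. Apply Definition 3 to $A$ and to $\mathbb R^d$, then use the triangle inequality and (F1):
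$$\Delta_A:=\mathrm{KL}\big((\mu^A)_{t_1}\|\mu_{t_1}\big)\lesssim\delta\log(e/\varepsilon).\tag{11}$$
The density $f=Q_{t_1}\mathbf 1_A/\varepsilon$ is at most $1/\varepsilon$. We have the elementary inequality
$$u\log u-u+1\gtrsim\min\{|u-1|^2,|u-1|\}\qquad(u\ge0).\tag{12}$$
Splitting at $f=2$ therefore gives
$$\|f-1\|_{5/4}\lesssim\Delta_A^{1/2}+\big(\varepsilon^{-1/4}\Delta_A\big)^{4/5}\lesssim\sqrt\delta\,\varepsilon^{-1/4}.$$
Thus $\|Q_{t_1}\mathbf 1_A-\mu(A)\|_{5/4}\lesssim\sqrt\delta\,\mu(A)^{3/4}$. For bounded $g$, apply the layer-cake formula to its positive and negative parts, and then use (F4):
$$\|Q_{t_2}g-\mathbb E_\mu g\|_2\le\|Q_{t_1}g-\mathbb E_\mu g\|_{5/4}\lesssim\sqrt\delta\int_0^\infty\mu(|g|>u)^{3/4}du\lesssim\sqrt\delta\,\|g\|_{3/2}.\tag{13}$$
The last step is Markov's inequality, using $\frac34\cdot\frac32>1$.

*Step 4: proof of (10).* Let $\varrho=dp/d\mu$, $D=\mathrm{KL}(p\|\mu)\in(0,\infty)$ and $\varepsilon(u)=\mu(\varrho>u)$. For $u\ge3$, considering separately $\varepsilon\ge u^{-4}$ and $\varepsilon<u^{-4}$ shows that
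$$\varepsilon\log(e/\varepsilon)\lesssim\varepsilon\log u+u^{-3}.$$
Also $\int_1^\infty\varepsilon(u)\log u\,du\le D$. Hence, for $u_0\ge3$,
$$\int_{u_0}^\infty\varepsilon(u)\log\frac e{\varepsilon(u)}\,du\lesssim D+u_0^{-2}.\tag{14}$$

If $D\ge\frac19$, write $p=\int_0^\infty\varepsilon(u)\,\mu^{\{\varrho>u\}}du$. Convexity, (11) and (14) bound the left side of (10) by a constant times $\delta(1+D)\lesssim\delta D$.

If $D<\frac19$, take $u_0=D^{-1/2}$ and write
$$p=(\varrho\wedge u_0)\,\mu+\int_{u_0}^\infty\varepsilon(u)\,\mu^{\{\varrho>u\}}du.$$
We again use convexity. By (11) and (14), the integral contributes $\lesssim\delta D$. The first term has mass $w\ge1-D\ge\frac89$. Put $g=(\varrho\wedge u_0)-1$. By (12),
$$\|g\|_{3/2}\lesssim D^{1/2}+\big(u_0^{1/2}D\big)^{2/3}=2D^{1/2}.$$
Since $\mathrm{KL}\le\chi^2$, the first term contributes at most $w^{-1}\|Q_{t_2}g-\mathbb E_\mu g\|_2^2$. This is $\lesssim\delta D$ by (13), which proves (10).

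Finally, $e_s(\mu)$ is nondecreasing in $s$. Use (10) when $\delta$ is below a small constant and (9) otherwise. The log-Sobolev bound extends to larger noise by (F4). ∎

*Proof of Theorem 1.* Let $C'$ be the constant of Proposition 2. Apply Lemma 1 or Corollary 2 at noise level $t/C'$, and then Proposition 2. Replacing $t$ by $t/C'$ changes $\delta$ by at most a constant factor. ∎

*Proof of Theorem 2.* Lemma 1 and Proposition 2 give $C_{\rm LS}(\mu_{s})\lesssim\tau$ for some $s\lesssim\tau$. Both claims follow from (F4), applied from time $s$ to time $t$, and data processing. ∎

### A.4 Proof of Theorem 3

Fix a small absolute constant $c_0>0$, and define two laws on $\mathbb R$.

* For $k=1$, let $\alpha$ be the point mass at 0 and let $\beta$ be uniform on $\{\pm c_0\}$.
* For $k=2$, let $\alpha$ put mass $\frac13$ at $2c_0$ and mass $\frac23$ at $-c_0$, and let $\beta$ be its reflection.

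In both cases the laws are centred and have disjoint supports. Their first $k$ moments agree, and their moments of order $k+1$ differ by a constant $\Delta\ne0$.

Choose $s_1,\dots,s_d$ with $\lfloor d/2\rfloor$ entries equal to $1$, as many equal to $-1$, and any remaining entry equal to $0$. Let $B$ be a uniform sign. Given $B$, let the coordinates $X_i$ be independent, with law $\alpha$ if $s_iB=1$, law $\beta$ if $s_iB=-1$, and $X_i=0$ otherwise. Then $B$ is a function of $X$.

For small $c_0$, both conditional laws lie in $\mathcal C_k$, by Hoeffding's lemma and the Hanson–Wright inequality. They have the same mean, and for $k=2$ the same covariance. So the law $\mu$ of $X$ lies in $\mathcal C_k$, as do all its rotations.

**Part 1.** The function $(y/\sqrt t)^{k+1}$ has bounded second moments under $\alpha_t$ and $\beta_t$, and its means differ by $\Delta t^{-(k+1)/2}$. By Cauchy–Schwarz, $\mathrm{Hel}^2(\alpha_t,\beta_t)\gtrsim t^{-(k+1)}$. Let $p_\pm$ be the densities of $Y$ given $B=\pm1$. The Hellinger affinity is multiplicative over coordinates, so
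$$e_t^{\rm loc}(\mu)\le\mathbb E\operatorname{Var}(B\mid Y)=\int\frac{2p_+p_-}{p_++p_-}\le\int\sqrt{p_+p_-}\le e^{-cd/t^{k+1}}.$$
The Gaussian $\mathcal N(0,I/4)$ also lies in both classes. For it, a linear $h$ gives $e_t^{\rm loc}\le t/(t+\frac14)\le e^{-c/t}$. Take whichever example has the smaller bound, and halve $c$.

**Part 2.** We may assume $t^{k+1}\le d$. Put $\lambda=(d/t^{k+1})^{1/(k+2)}\ge1$. Let $O$ be an independent Haar orthogonal matrix, and use the law of $OX$ as the model. Given $O$, observing $OX+V$ is equivalent to observing $X+W$, where $W=O^\top V$.

With probability at least $1-1/\lambda$ we have $|V|^2\le\lambda td$. Condition on such a value of $V$. Then $W$ is uniform on a sphere and independent of $X$, with $\mathbb EW_1^{2j}\lesssim(\lambda t)^j$ for $j\le3$. Consider the statistic
$$f=\sum_is_i(X_i+W_i)^{k+1}.$$
Because the first $k$ moments agree, there is a fixed polynomial $P$ of degree $k+1$ such that
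$$\mathbb E[f\mid B,W]=B\lfloor d/2\rfloor\Delta+\sum_is_iP(W_i).$$
Exchangeability and $\sum_is_i=0$ give
$$\mathbb E\Big(\sum_is_iP(W_i)\Big)^2\le2d\,\mathbb EP(W_1)^2\lesssim d(\lambda t)^{k+1}.$$
Conditional independence gives $\mathbb E\operatorname{Var}(f\mid B,W)\lesssim d(\lambda t)^k$. By Chebyshev's inequality, the sign of $\Delta f$ differs from $B$ with overall probability at most
$$\frac1\lambda+\frac{C(\lambda t)^{k+1}}d\lesssim\frac1\lambda.$$
This is an average over $O$, so the same bound holds for some fixed $O$. For that model, $e_V^{\rm loc}$ is at most four times the error probability. ∎

## B Guarantees for the Estimator

*Proof of Corollary 1.* Up to a term that does not depend on the model, $U(x)-U_t(y)$ equals $-\log\mu(x\mid y)$. So (1) is a conditional negative log-likelihood.

**Part 1.** The loss per observation is
$$-\theta\cdot T(x)+\log\mathbb E_\mu\big[e^{\theta\cdot T}\mid Y=y\big],$$
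which is convex in $\theta$. At $\theta=0$, the covariance of its gradient and its expected Hessian both equal $J=\mathbb E\operatorname{Cov}(T\mid Y)$. The exponential moments justify differentiating under the expectation. By Theorem 1,
$$J\succeq e^{-C\delta}\operatorname{Cov}(T)\succ0.$$
The central limit theorem for convex M-estimators (Niemiro, 1992) gives asymptotic covariance $J^{-1}\preceq e^{C\delta}\operatorname{Cov}(T)^{-1}$.

**Part 2.** Write $p=p_{\rm data}$. For $\mu\in\mathcal M$, let $h_\mu$ be the Hellinger distance between the joint laws $p_t(y)p(x\mid y)$ and $p_t(y)\mu(x\mid y)$. Then
$$\mathbb E\prod_{i=1}^N\sqrt{\frac{\mu(x^i\mid y^i)}{p(x^i\mid y^i)}}=(1-h_\mu^2)^N.$$
The product is at least one for $\mu=\hat\mu$. By Markov's inequality and a union bound, $h_{\hat\mu}^2\le\log(|\mathcal M|/\alpha)/N$ with probability at least $1-\alpha$.

Let $\tilde p$ be the $x$-marginal of $p_t(y)\hat\mu(x\mid y)$. Data processing gives $\mathrm{Hel}(p,\tilde p)\le h_{\hat\mu}$ and $\mathrm{Hel}(\tilde p,\hat\mu)\le\mathrm{Hel}(p_t,\hat\mu_t)$. Therefore
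$$\mathrm{Hel}(p,\hat\mu)\le h_{\hat\mu}+\mathrm{Hel}(p_t,\hat\mu_t).\tag{15}$$

The mixture $\bar\mu=(p+\hat\mu)/2$ is again $\Sigma$-subgaussian. For $t\ge C\|\Sigma\|_{\rm HS}$, Theorem 1 gives $e_t^{\rm loc}(\bar\mu)\ge\frac78$, and so
$$\chi^2(p_t\|\bar\mu_t)\le\tfrac18\,\chi^2(p\|\bar\mu).$$
For any two laws, the $\chi^2$-divergence of either from their average lies between $\mathrm{Hel}^2$ and $2\,\mathrm{Hel}^2$. It follows that $\mathrm{Hel}(p_t,\hat\mu_t)\le\frac12\mathrm{Hel}(p,\hat\mu)$. Substituting in (15) yields $\mathrm{Hel}(p,\hat\mu)\le2h_{\hat\mu}$. ∎
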